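\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\spn}{span}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[A derivative-free reduced-space algorithm]
{A derivative-free reduced-space algorithm with near-optimal complexity for equality constrained nonlinear least squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider nonlinear least squares problems with $n$ variables and $m$ equality constraints when only values of the residuals and constraints are available. We give an algorithm that stops, for every choice of its orthogonal sampling directions, at an $\eps$-KKT point or at an approximate stationary point of the constraint violation. No constraint qualification or bound on the multipliers is assumed. In the leading term of its evaluation bound, $n$ is reduced by the numerical rank of the unknown constraint Jacobian. For regular constraints the bound is $O((n-m+1)\eps^{-2}+n\eps^{-1})$, in place of $O(n\eps^{-2})$. When the number of degrees of freedom is large, the leading term is optimal, even among randomized algorithms. The second term is optimal among deterministic algorithms up to a logarithm. When almost all degrees of freedom are removed by regular constraints, the exact deterministic complexity from a feasible point is $\Theta(m+m/(\eps\log m))$.
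\end{abstract}

\maketitle

\section{Introduction}

When a simulation model is fitted to data, the unknowns are often tied together by state equations or balance laws. There may then be almost as many constraints as variables, and the simulation code often supplies no derivatives. This leads to the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\ f(x):=\tfrac12\|r(x)\|^2\quad\text{s.t.}\quad c(x)=0,
\end{equation}
with $C^1$ maps $r:\R^n\to\R^p$ and $c:\R^n\to\R^m$. One \emph{evaluation} returns the exact pair $(r(x),c(x))$. We write $g=\nabla f$, $J$ for the Jacobian of $c$, and $\|\cdot\|$ for the Euclidean and spectral norms. The $q$-th largest singular value is $\sigma_q(\cdot)$, with the convention $\sigma_0(\cdot)=1$.

Fix a starting point $x_0$ and tolerances $0<\eps\le\eta\le1$. We call $x$ an \emph{$\eps$-KKT point} if
\begin{equation}\label{kkt}
\|c(x)\|\le\eps,\qquad \|g(x)-J(x)^Ty\|\le\eps\quad\text{for some }y\in\R^m,
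\end{equation}
and an \emph{infeasible stationary point} if
\begin{equation}\label{inf}
\eps/2<\|c(x)\|\le\max\{\|c(x_0)\|,2\eps\},\qquad \|J(x)^Tc(x)\|\le\eta\|c(x)\|.
\end{equation}
The factor $\|c(x)\|$ in the last inequality prevents it from holding merely because $x$ is nearly feasible.

Derivative-free methods are surveyed in \cite{LMW}. Without constraints, $O(n\eps^{-2})$ evaluations suffice to find an $\eps$-stationary point \cite{NS}. In high dimension this order is optimal, as shown by Xia and Yuan \cite{XY} for randomized methods and by Peng, Tang and Jia \cite{PTJ} for deterministic ones. Complexity bounds for least squares and composite objectives are given in \cite{CR,DG}.

For constrained problems with derivatives, evaluation bounds can be found in \cite{BGMST,CGT,GG}. For black-box nonconvex constraints, Li et al.\ \cite{LCLLX} obtain $\tilde O(n\eps^{-3})$ evaluations under a regularity condition. Combining the exact penalty method of \cite{CGT} with finite differences, as in \cite{DG}, costs $O(n\eps^{-2})$ when the penalty parameter stays bounded. Derivative-free SQP methods are studied by Na \cite{Na}, by Zhang and Zardini \cite{ZZ}, who use random subspaces, and by Felice et al.\ \cite{FSR}, who assume that $J$ is available. If the feasible set is a known manifold with given tangent spaces, $n$ can be replaced by its dimension \cite{LBM}. We know of no earlier bound of this kind for black-box constraints, where the tangent spaces must also be paid for by evaluations.

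The closest work on \eqref{prob} is that of Chen and Fan \cite{CF}. Their regularized augmented Lagrangian method estimates full Jacobians by orthogonal spherical smoothing at every iteration. They assume Lipschitz functions and Jacobians, bounded function values, bounded Jacobian estimates, bounded multipliers and nonsingular Newton systems. They conclude that either an approximate KKT point is found with high probability, or $\liminf\|J^Tc\|=0$ almost surely. No rate is given.

We strengthen this alternative by means of a different algorithm built on the same estimator. For every realization it stops at a point satisfying \eqref{kkt} or \eqref{inf}, with no assumption on multipliers, Jacobian estimates or Newton systems. Suppose that $\sigma_q(J)\ge\sigma\ge\eta$ at the nearly feasible iterates, which is no restriction when $q=0$. Then, after an initial feasibility phase, the algorithm uses
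\begin{equation}\label{headline}
O\Big(\frac{n-q+1}{\eta\eps^2}+\frac{n}{\sigma\eps}\Big)
\end{equation}
evaluations, without knowing $q$ or $\sigma$ (Theorem \ref{main}). Thus each well-conditioned constraint lowers the cost of one variable from order $\eta^{-1}\eps^{-2}$ to order $\eps^{-1}$. Theorem \ref{sharp} gives lower bounds for both terms, and the exact complexity when $n-m$ is small compared with $m$.

Several ingredients are known. Alternating feasibility steps and tangential steps is the principle of inexact restoration \cite{MP}. Reusing a derivative matrix is the idea of the chord method and of lazy Hessian methods \cite{DoG}. Differentiating only along the degrees of freedom appears in reduced Gauss--Newton methods \cite{Sch}. SQP with inexact constraint Jacobians is studied in \cite{DWBK}, using products with $J^T$, which are unavailable here. The main point of our analysis is that an old Jacobian, together with the differences already needed for the step, keeps the tangent space accurate to the order of one step length over many steps.

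Section \ref{sec2} describes the algorithm, Section \ref{sec3} proves its convergence and complexity, and Section \ref{sec4} examines the sharpness of the bound. The results are theoretical and assume exact function values.

\section{A derivative-free reduced-space algorithm for \eqref{prob}}\label{sec2}

The algorithm takes a smoothness bound $L\ge1$ as input (see Assumption \ref{ass}) and uses the parameters
\begin{equation}\label{par}
\mu=\frac{6L}{\eta},\qquad h=\frac{\eps}{60\mu L},\qquad \omega=Lh,\qquad \gamma=\frac{h}{2\sqrt n},\qquad R=\frac{\eta}{8L}.
\end{equation}
Note that $\mu\ge6$, $\mu\omega=\eps/60$ and $\omega\le\eps\eta/360$.

\subsection{Approximating derivatives along a subspace}
Let $T\in\R^{n\times\nu}$ with $\nu\le n$, and let $U=[u_1,\dots,u_\nu]$ be an orthogonal $\nu\times\nu$ matrix. We estimate $T^Tg(x)$ and $J(x)T$ by
\begin{align}
a(x,T)&=\sum_{i=1}^{\nu}\frac{f(x+\gamma Tu_i)-f(x)}{\gamma}\,u_i,\label{esta}\\
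D(x,T)&=\sum_{i=1}^{\nu}\frac{c(x+\gamma Tu_i)-c(x)}{\gamma}\,u_i^T.\label{estD}
\end{align}
Once $x$ has been evaluated, the two estimates together cost $\nu$ evaluations. For $T=I$ and uniformly distributed $U$, they are the estimators of \cite{CF,Kozak}. We allow any $U$, random or not, and it may change at every use.

\subsection{Restoration steps and reduced steps}
Each outer iteration starts with a full estimate $B_k=D(x_k,I)$. If $\|c(x_k)\|>\eps/2$ and the violation is not nearly stationary, we take the \emph{restoration step}
\begin{equation}\label{rest}
d_k\in\argmin_{\|d\|\le R}\ \|c(x_k)+B_kd\|+\frac\eta2\|d\|.
\end{equation}

If $\|c(x_k)\|\le\eps/2$, we take a sequence of cheaper \emph{reduced steps}. Let $B_k=\sum_{i}s_i\xi_iv_i^T$ be a singular value decomposition, where $s_1\ge s_2\ge\cdots$ and $v_1,\dots,v_n$ is an orthonormal basis. Put $s_0=1$ and $\ell_q=\lfloor s_q/(16\omega)\rfloor$, and choose
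\begin{equation}\label{rank}
q_k\in\argmin\{\,n-q+n/\ell_q:\ 0\le q\le\min\{m,n\},\ s_q\ge\eta/2\,\}.
\end{equation}
Every admissible $q$ has $s_q\ge180\omega$, and hence $\ell_q\ge s_q/(32\omega)>1$. The matrix $B_k$ will serve for up to $\ell_{q_k}$ steps, so \eqref{rank} minimizes the average cost of a step. Define
\[
W=\sum_{i=1}^{q_k}s_i^{-1}v_i\xi_i^T,\qquad P=\sum_{i=1}^{q_k}\xi_i\xi_i^T,\qquad Z=[v_{q_k+1},\dots,v_n],\qquad \Pi=I-ZZ^T.
\]
Empty sums are zero and an empty vector has norm zero. Then
\begin{equation}\label{ids}
B_kW=P,\quad WB_k=\Pi,\quad W=WP=\Pi W,\quad PB_kZ=0,\quad \|W\|\le1/s_{q_k}.
\end{equation}

\begin{algorithm}[ht]
\caption{A derivative-free reduced-space algorithm for \eqref{prob}}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $L\ge1$, $0<\eps\le\eta\le1$. Set $k:=0$.
\STATE Compute $B_k=D(x_k,I)$.
\STATE If $\|c(x_k)\|\le\eps/2$, call Algorithm \ref{alg2} to obtain $x_{k+1}$ and go to line 5.
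\STATE If $\|B_k^Tc(x_k)\|\le\frac78\eta\|c(x_k)\|$, output $x_k$ and stop.
\STATE Compute $d_k$ by \eqref{rest} and set $x_{k+1}=x_k+d_k$.
\STATE Increase $k$ by one and go to line 1.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Reduced steps with a tracked tangent space}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE $x_{k,0}=x_k$ and $B_k$. Compute $q_k,W,Z$. Set $T_0=Z$ and $j:=0$.
\STATE Compute $a_j=a(x_{k,j},T_j)$ and $D_j=D(x_{k,j},T_j)$.
\STATE Choose $y_j\in\argmin_{\|y\|\le2\mu}\|a_j-D_j^Ty\|$ and set $\rho_j=a_j-D_j^Ty_j$.
\STATE If $\|\rho_j\|\le\eps/2$, output $x=x_{k,j}$ and
$\hat y\in\argmin_{\|y\|\le3\mu}\|a(x,I)-D(x,I)^Ty\|$, and stop both algorithms.
\STATE Set $x_{k,j+1}=x_{k,j}-hT_j\rho_j/\|\rho_j\|$ and $T_{j+1}=T_j-WD_j$. Increase $j$ by one.
\STATE If $j=\ell_{q_k}$ or $\|c(x_{k,j})\|>\eps$, return $x_{k+1}=x_{k,j}$. Otherwise go to line 1.
\end{algorithmic}
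\end{algorithm}

All subproblems are convex and need no further evaluations. A reduced step costs $n-q_k+1$ evaluations.

\section{Global convergence and complexity of the algorithm}\label{sec3}

Every statement in this section holds for all choices of the matrices $U$. Progress is measured by
\[
\phi(x)=f(x)+\mu\|c(x)\|\ge0.
\]

\begin{assumption}\label{ass}
(i) $\|J(x)-J(x')\|\le L\|x-x'\|$ for all $x,x'\in\R^n$.

(ii) Every outer or inner iterate $x$ satisfies $\|g(x)\|\le L$, $\|J(x)\|\le L$ and
\[
|f(x+d)-f(x)-g(x)^Td|\le\tfrac L2\|d\|^2\qquad\text{for all }d\in\R^n.
\]
\end{assumption}

This follows from a subset of the hypotheses of \cite{CF}. Let $J^r$ be the Jacobian of $r$. Suppose that $r,c,J^r,J$ have Lipschitz constants $\kappa_{lr},\kappa_{lc},\kappa_{ljr},\kappa_{ljc}$, and that $\|r\|\le\kappa_{br}$ at the iterates. Since
\[
f(x+d)-f(x)-g(x)^Td=r(x)^T\big(r(x+d)-r(x)-J^r(x)d\big)+\tfrac12\|r(x+d)-r(x)\|^2,
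\]
any $L\ge\max\{1,\kappa_{lc},\kappa_{ljc},\kappa_{br}\kappa_{lr},\kappa_{br}\kappa_{ljr}+\kappa_{lr}^2\}$ will do.

The first lemma is the usual finite difference estimate (cf.\ \cite{BCCS}). It makes probabilistic arguments unnecessary.

\begin{lemma}\label{fd}
Let $\|T\|\le2$. Under Assumption \ref{ass}(i), $\|D(x,T)-J(x)T\|\le\omega$. If the bounds of Assumption \ref{ass}(ii) hold at $x$, then $\|a(x,T)-T^Tg(x)\|\le\omega$.
\end{lemma}

\begin{proof}
The $i$-th column of $(D(x,T)-J(x)T)U$ is
\[
\gamma^{-1}\big(c(x+\gamma Tu_i)-c(x)-\gamma J(x)Tu_i\big),
\]
which has norm at most $2L\gamma$. So the Frobenius norm is at most $2L\gamma\sqrt n=\omega$. The same argument applies to $f$.
\end{proof}

We begin with the restoration steps, writing $c_k=c(x_k)$.

\begin{lemma}\label{lemrest}
Let Assumption \ref{ass} hold. If iteration $k$ takes a restoration step, then
\begin{equation}\label{rest1}
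\phi(x_k)-\phi(x_{k+1})\ge\tfrac\mu2(\|c_k\|-\|c_{k+1}\|)\ge0.
\end{equation}
If iteration $k+1$ also takes a restoration step, then
\begin{equation}\label{rest2}
\|c_k\|-\|c_{k+1}\|\ge\frac{3\eta}{64L}\min\{\eta,4\|c_{k+1}\|\},\qquad \phi(x_k)-\phi(x_{k+1})\ge\frac\eps8.
\end{equation}
\end{lemma}

\begin{proof}
Put $w=c_k+B_kd_k$ and $e=c_{k+1}-w$. By Lemma \ref{fd},
\[
\|e\|\le(\omega+LR/2)\|d_k\|\le\tfrac\eta8\|d_k\|.
\]
Comparison with $d=0$ in \eqref{rest} gives $\|w\|\le\|c_k\|-\frac\eta2\|d_k\|$. Hence
\begin{equation}\label{rest3}
\|c_k\|-\|c_{k+1}\|\ge\tfrac{3\eta}8\|d_k\|.
\end{equation}
As $\|d_k\|\le1/8$, we have $f(x_{k+1})-f(x_k)\le\frac98L\|d_k\|=\frac\mu2\cdot\frac{3\eta}8\|d_k\|$. Together with \eqref{rest3}, this proves \eqref{rest1}.

Suppose that iteration $k+1$ takes a restoration step and that $\|d_k\|<R$. Then $\|B_k^Tw\|\le\frac\eta2\|w\|$. This is trivial if $w=0$, and otherwise it follows from the optimality condition of \eqref{rest}. Also $\|B_{k+1}-B_k\|\le2\omega+LR\le\eta/4$. Since the test in line 3 fails at iteration $k+1$,
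\[
\tfrac78\eta\|c_{k+1}\|<\|B_{k+1}^Tc_{k+1}\|\le\tfrac\eta2(\|c_{k+1}\|+\|e\|)+(L+\omega)\|e\|+\tfrac\eta4\|c_{k+1}\|.
\]
Thus $\frac\eta8\|c_{k+1}\|\le2L\|e\|\le2L\cdot\frac\eta8\|d_k\|$. Allowing also for $\|d_k\|=R$, we get
\[
\|d_k\|\ge\min\{R,\|c_{k+1}\|/(2L)\}.
\]
With \eqref{rest3} this gives the first part of \eqref{rest2}. The minimum there is at least $\eps$, so \eqref{rest1} gives a decrease of $\phi$ by at least $9\eps/64$.
\end{proof}

The next lemma shows that $T_j$ stays tangent to the level sets of $Pc$ up to an error $O(\omega)$, although the error in $B_k$ grows to order $j\omega$. Within one call of Algorithm \ref{alg2} we write $B=B_k$, $s=s_{q_k}$, $\ell=\ell_{q_k}$ and $J_j=J(x_{k,j})$.

\begin{lemma}\label{track}
Let Assumption \ref{ass}(i) hold. Whenever line 1 of Algorithm \ref{alg2} is executed,
\[
T_j=Z+\Pi T_j,\qquad\|T_j\|\le2,\qquad\|J_j-B\|\le s/8,\qquad\|PJ_jT_j\|\le6\omega.
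\]
\end{lemma}

\begin{proof}
The identity holds because $\Pi Z=0$ and $W=\Pi W$. For $j=0$ the inequalities follow from $\|J_0-B\|\le\omega$ and $PBZ=0$. Suppose that they hold up to $j$ and that line 1 is executed for $j+1$, so that $j+1<\ell$. All steps so far have length at most $2h$, and therefore
\[
\|J_{j+1}-B\|\le\omega+2(j+1)\omega\le2\ell\omega\le s/8.
\]
By \eqref{ids},
\[
PJ_jT_{j+1}=P(J_jT_j-D_j)-P(J_j-B)WPD_j.
\]
Here $\|PD_j\|\le7\omega$ by Lemma \ref{fd}, and $\|(J_j-B)W\|\le1/8$. Hence $\|PJ_jT_{j+1}\|\le2\omega$. Next,
\[
T_{j+1}=Z+WBT_{j+1}=Z+WPJ_jT_{j+1}-W(J_j-B)T_{j+1}.
\]
So $\|T_{j+1}\|\le1+2\omega/s+\|T_{j+1}\|/8$, which implies $\|T_{j+1}\|\le2$. Finally,
\[
\|PJ_{j+1}T_{j+1}\|\le2\omega+\|J_{j+1}-J_j\|\,\|T_{j+1}\|\le6\omega.\qedhere
\]
\end{proof}

\begin{lemma}\label{desc}
Let Assumption \ref{ass} hold. A reduced step from $x=x_{k,j}$ to $x^+=x_{k,j+1}$ satisfies
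\begin{equation}\label{desc1}
\phi(x)-\phi(x^+)\ge\tfrac14\eps h+\mu\|c(x^+)-c(x)\|,\qquad\|c(x^+)\|\le2\eps.
\end{equation}
\end{lemma}

\begin{proof}
Optimality of $y_j$ gives $(D_j\rho_j)^T(y-y_j)\le0$ whenever $\|y\|\le2\mu$. Hence $y_j^TD_j\rho_j=2\mu\|D_j\rho_j\|$ and $a_j^T\rho_j=\|\rho_j\|^2+2\mu\|D_j\rho_j\|$. With $z=-h\rho_j/\|\rho_j\|$ this reads
\[
a_j^Tz+2\mu\|D_jz\|=-h\|\rho_j\|<-\eps h/2.
\]
Since $x^+-x=T_jz$ has norm at most $2h$, Lemma \ref{fd} gives
\[
f(x^+)-f(x)\le a_j^Tz+3\omega h,\qquad\|c(x^+)-c(x)\|\le\|D_jz\|+3\omega h.
\]
Therefore
\[
f(x^+)-f(x)+2\mu\|c(x^+)-c(x)\|\le-\eps h/2+7\mu\omega h\le-\eps h/4,
\]
which implies the first inequality. The second follows from $\|c(x)\|\le\eps$ and $\|c(x^+)-c(x)\|\le2Lh+2Lh^2\le4\omega\le\eps$.
\end{proof}

The proofs of \eqref{rest1} and \eqref{desc1} use Assumption \ref{ass}(ii) only at the point from which the step is taken. By induction, all iterates lie in
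\begin{equation}\label{level}
\big\{x:\ \phi(x)\le\phi(x_0),\ \|c(x)\|\le\max\{\|c_0\|,2\eps\}\big\},
\end{equation}
and it suffices to verify the bounds of Assumption \ref{ass}(ii) on this set.

We now show that the test in the reduced space certifies stationarity in the full space.

\begin{lemma}\label{cert}
Let Assumption \ref{ass} hold. An output of line 3 of Algorithm \ref{alg1} satisfies \eqref{inf}. An output of line 3 of Algorithm \ref{alg2} satisfies \eqref{kkt} with $y=\hat y$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{fd}, $\omega\le\eta/8$ and \eqref{level}.

For the second, let $x=x_{k,j}$ and $g=g(x)$. By construction $\|c(x)\|\le\eps$. Put $E=W^T(J_j-B)^T$. Then $E=PE$, $\|E\|\le1/8$ and $W^TJ_j^T=P+E$. Define
\[
\zeta=(I+E)^{-1}\big(W^Tg-E(I-P)y_j\big),\qquad y^*=(I-P)y_j+\zeta.
\]
We have $\zeta=W^Tg-Ey^*$, so $\zeta=P\zeta=Py^*$ and $(P+E)y^*=W^Tg$. Since $\|W^Tg\|\le2L/\eta=\mu/3$,
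\[
\|\zeta\|\le\tfrac87\big(\tfrac\mu3+\tfrac\mu4\big)=\tfrac23\mu.
\]
Thus $\|y^*\|\le3\mu$, and $y^*-y_j=P(\zeta-y_j)$ has norm at most $3\mu$.

The residual $\rho^*=g-J_j^Ty^*$ satisfies $W^T\rho^*=0$, and so $\Pi\rho^*=B^TW^T\rho^*=0$. By Lemma \ref{track}, $T_j^T\rho^*=Z^T\rho^*$, and this vector has the same norm as $\rho^*$. Consequently
\begin{align*}
\|\rho^*\|&\le\|T_j^T(g-J_j^Ty_j)\|+\|PJ_jT_j\|\,\|y^*-y_j\|\\
&\le\eps/2+(1+2\mu)\omega+18\mu\omega.
\end{align*}
On the ball $\|y\|\le3\mu$, the function minimized by $\hat y$ differs from $\|g-J_j^Ty\|$ by at most $(1+3\mu)\omega$. Hence
\[
\|g-J_j^T\hat y\|\le\|\rho^*\|+2(1+3\mu)\omega\le\eps/2+27\mu\omega<\eps.\qedhere
\]
\end{proof}

Let $k_0$ be the first index with $\|c_{k_0}\|\le\eps/2$, and put $\Delta=\phi(x_{k_0})$. Then
\begin{equation}\label{Delta}
\Delta\le\min\{f(x_0)+\mu\|c_0\|,\ f(x_{k_0})+3L\}.
\end{equation}
If there is no such index, put $k_0=\infty$ and $\Delta=0$. So $\Delta$ is bounded independently of $\eps$ and $\eta$ if $x_0$ is feasible, or if $\|r\|\le\kappa_{br}$ at the iterates as in \cite{CF}. We write $\log^+=\max\{\log,0\}$.

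\begin{theorem}\label{main}
Let Assumption \ref{ass} hold. For every choice of the orthogonal directions, Algorithm \ref{alg1} stops at a point satisfying \eqref{kkt} or \eqref{inf}. Let $0\le q\le\min\{m,n\}$ and $\sigma\in[\eta,1]$ be any pair such that
\begin{equation}\label{hyp}
\sigma_q(J(x_k))\ge\sigma\quad\text{whenever }\|c(x_k)\|\le\eps/2;
\end{equation}
the pair $(0,1)$ always qualifies. Then the number of evaluations is at most
\begin{equation}\label{bound}
6000\left[\frac{(n-q+1)L^2\Delta}{\eta\eps^2}+\frac{nL\Delta}{\sigma\eps}
+n\Big(1+\frac{L\|c_0\|}{\eta^2}+\frac L\eta\log^+\frac{2\|c_0\|}{\eps}\Big)\right].
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{cert}, it suffices to count evaluations. Apart from the work inside Algorithm \ref{alg2}, an outer iteration costs at most $n+1\le2n$.

Consider first the iterations before $k_0$. All but at most two of them are restoration steps followed by another restoration step. By \eqref{rest2}, such a step either lowers $\|c\|$ by at least $3\eta^2/(64L)$ or divides it by at least $1+3\eta/(16L)$, and it leaves $\|c\|>\eps/2$. So the number of these iterations is at most
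\begin{equation}\label{phase1}
2+\frac{22L\|c_0\|}{\eta^2}+\frac{7L}\eta\log^+\frac{2\|c_0\|}\eps.
\end{equation}

From $k_0$ on, $\phi$ is nonincreasing and its total decrease is at most $\Delta$. Let $j_k$ be the number of reduced steps taken by a call of Algorithm \ref{alg2} at iteration $k$. By \eqref{desc1},
\begin{equation}\label{steps}
N:=\sum_kj_k\le\frac{4\Delta}{\eps h}=\frac{1440L^2\Delta}{\eta\eps^2},\qquad N\omega\le\frac{4L\Delta}\eps.
\end{equation}
Say that a call is \emph{complete} if $j_k=\ell_{q_k}$, and let $F\le N$ be the number of complete calls. A call that returns without being complete raises $\|c\|$ by more than $\eps/2$. By \eqref{desc1} it lowers $\phi$ by at least $\mu\eps/2\ge3\eps$. So there are at most $F+\Delta/(3\eps)+1$ calls.

By \eqref{rest2}, at most $8\Delta/\eps$ restoration steps after $k_0$ are followed by another restoration step. Each of the remaining ones is followed by a call or by termination in line 3 of Algorithm \ref{alg1}. Hence there are at most $2F+9\Delta/\eps+4$ outer iterations from $k_0$ on. A terminating pass through lines 1--3 of Algorithm \ref{alg2} costs at most $2n$. The number of evaluations from $k_0$ on is therefore at most
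\begin{equation}\label{count}
4nF+\sum_kj_k(n-q_k+1)+\frac{18n\Delta}\eps+10n.
\end{equation}

At each call, \eqref{hyp} and Lemma \ref{fd} give $s_q\ge\sigma-\omega\ge\sigma/2\ge\eta/2$. So $q$ is admissible in \eqref{rank}, with $\ell_q\ge\sigma/(64\omega)$, and
\[
n-q_k+\frac n{\ell_{q_k}}\le\tau:=n-q+\frac{64n\omega}\sigma.
\]
For a complete call, $n=j_kn/\ell_{q_k}$. Thus the first two terms of \eqref{count} add up to at most $N(4\tau+1)$. By \eqref{steps},
\[
N(4\tau+1)\le\frac{5760(n-q+1)L^2\Delta}{\eta\eps^2}+\frac{1024\,nL\Delta}{\sigma\eps}.
\]
Adding the other terms of \eqref{count}, $2n$ times \eqref{phase1}, and the evaluation at $x_0$ gives \eqref{bound}.
\end{proof}

\begin{corollary}\label{regular}
Let Assumption \ref{ass} hold, and suppose that $\sigma_m(J(x_k))\ge\sigma$ for all $k$, where $\sigma\in(0,1]$. With $\eps\le\eta=\sigma/2$, Algorithm \ref{alg1} finds an $\eps$-KKT point in
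\[
O\big((n-m+1)\eps^{-2}+n\eps^{-1}\big)
\]
evaluations. The constant depends only on $L$, $\sigma$, $f(x_0)$ and $\|c_0\|$.
\end{corollary}

\begin{proof}
Since $\|J(x_k)^Tc_k\|\ge\sigma\|c_k\|$, the outcome \eqref{inf} is impossible. Apply \eqref{bound} with $q=m$, together with \eqref{Delta}.
\end{proof}

An asymptotic alternative like that of \cite{CF} does not require knowledge of $L$. For $i=1,2,\dots$, run Algorithm \ref{alg1} from $x_0$ with $L=i$ and $\eps=\eta=1/i$. Abandon the run if its cost exceeds \eqref{bound}, computed with $q=0$, $\sigma=1$ and $\Delta$ replaced by $\phi(x_0)$. Otherwise denote its output by $x^i$, and the multiplier, if there is one, by $y^i$.

\begin{corollary}\label{asym}
Suppose that Assumption \ref{ass} holds for all these runs with some unknown constant $L_*$. Then, for every realization, only finitely many runs are abandoned, and either
\begin{itemize}
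\item[(i)] $\|c(x^i)\|+\|g(x^i)-J(x^i)^Ty^i\|\to0$ along a subsequence; or
\item[(ii)] $c(x^i)$ is nonzero and bounded for large $i$, and $\|J(x^i)^Tc(x^i)\|/\|c(x^i)\|\to0$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem \ref{main} applies to each run with $i\ge L_*$. If infinitely many of them stop in Algorithm \ref{alg2}, then (i) holds. Otherwise (ii) follows from \eqref{inf}.
\end{proof}

\section{Sharpness of the complexity bound}\label{sec4}

In this section $1\le m<n$, $0\le q\le m$, $\eps\le\eta\le1/4$, $\eps\le\eps_0$ and $L\ge L_0$. Here $\eps_0\le1/8$ is a sufficiently small absolute constant, and $L_0$ and $C$ are sufficiently large absolute constants. Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $L$, and those in $\Omega(\cdot)$ are absolute.

Let $\mathcal P_q$ be the class of instances of \eqref{prob} such that $c(x_0)=0$, $f(x_0)\le1$, Assumption \ref{ass}(i) holds, and every point of
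\[
\mathcal X=\{x:\ \|c(x)\|\le1/4,\ f(x)\le f(x_0)\}
\]
satisfies $\sigma_q(J(x))\ge1/2$ and the bounds of Assumption \ref{ass}(ii). Let $\mathcal N_q$ be the least worst-case number of evaluations with which a deterministic algorithm finds a point satisfying \eqref{kkt} or \eqref{inf} on $\mathcal P_q$. Queries and outputs may lie anywhere in $\R^n$. Put
\[
\eta_q=\begin{cases}\eta,&q<m,\\ 1/4,&q=m,\end{cases}\qquad A_q=\frac1{\eta_q\eps^2}.
\]
On $\mathcal P_q$ the set \eqref{level} lies in $\mathcal X$. Run Algorithm \ref{alg1} with $\eta_q$ in place of $\eta$. For $q=m$ it can only return an $\eps$-KKT point. Theorem \ref{main} therefore gives, for every $q$,
\begin{equation}\label{upper}
\mathcal N_q=O\big((n-q)A_q+q/\eps\big).
\end{equation}

In both lower bounds below, $r$ is a known affine scalar function. So the least squares structure does not help in the worst case.

\subsection{The cost of the degrees of freedom}
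We use the exact-value lower bound of Xia and Yuan \cite[Section 2]{XY}, in the following special case. There is an absolute constant $C_1$ with this property. Let $0<\Delta'\le1$, $A=\Delta'/\delta^2\ge C_1$ and $\nu\ge C_1A\log(2+A)$. Consider the $1$-Lipschitz functions $\psi:\R^\nu\to\R$ with $1$-Lipschitz gradient and $\psi(0)-\inf\psi\le\Delta'$. Any randomized algorithm that finds $z$ with $\|\nabla\psi(z)\|\le\delta$ with probability at least $2/3$, for each such $\psi$, needs $\Omega(\nu A)$ function values in the worst case.

\begin{lemma}\label{low1}
If $n-q\ge CA_q\log A_q$, then $\mathcal N_q=\Omega((n-q)A_q)$. The same bound holds for randomized algorithms that succeed with probability at least $2/3$.
\end{lemma}

\begin{proof}
Let $b=2\eta_q$, $q'=\min\{q,m-1\}$ and $\nu=n-1-q'\ge(n-q)/2$. Take $\psi$ as above, with $\Delta'=b/4$. For $x=(t,z,v)\in\R\times\R^\nu\times\R^{q'}$ define
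\[
x_0=0,\qquad r(x)=1+t,\qquad c(x)=\big(bt-\psi(z)+\psi(0),\ v,\ 0\big)\in\R^m.
\]
The nonzero rows of $J$ are orthogonal. The first has norm between $b$ and $2$, and the other $q'$ have norm one. Hence the instance belongs to $\mathcal P_q$. Moreover $\|J^Tc\|\ge b\|c\|\ge2\eta\|c\|$ everywhere, so no point satisfies \eqref{inf}.

At an $\eps$-KKT point, $bt\ge-b/4-\eps\ge-3b/4$, and so $r(x)\ge1/4$. The $t$ and $z$ components of \eqref{kkt} give $|r(x)-by_1|\le\eps$ and $|y_1|\,\|\nabla\psi(z)\|\le\eps$. Thus $by_1\ge1/8$ and $\|\nabla\psi(z)\|\le\delta:=8b\eps$. Once $\psi(0)$ is known, each evaluation of $(r,c)$ can be simulated with one value of $\psi$. Since $\Delta'/\delta^2=A_q/512$, the cited bound proves the claim.
\end{proof}

\subsection{The cost of the constraints}
The second term of \eqref{upper} arises because function values reveal products with $J$ but not with $J^T$. Without the transpose, even an orthogonal linear system can be hard, and the cyclic shift is the classical example \cite{DEM,NRT}. To repeat this difficulty along a feasible curve, we need a short path from the identity to the shift on which no intermediate matrix gives the solution away.

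Fix a nondecreasing $C^\infty$ function $\beta$ with $\beta=0$ on $(-\infty,0]$ and $\beta=1$ on $[1,\infty)$. Let $\mathcal E_j=\spn\{e_1,\dots,e_j\}$.

\begin{lemma}\label{path}
Let $M=2^K$. There is a $C^\infty$ path of orthogonal $M\times M$ matrices $H(s)$, with $H(s)=I$ for $s\le0$ and $H(s)=H(K)$ for $s\ge K$, such that $\|H'\|$ and $\|H''\|$ are bounded by an absolute constant and
\[
H(s)\mathcal E_j\subset\mathcal E_{j+1}\quad(s\in\R,\ j<M),\qquad H(K)e_M=\pm e_1.
\]
\end{lemma}

\begin{proof}
At level $l$, split $\{1,\dots,M\}$ into consecutive blocks of length $2^l$. We arrange that $H(l)$ shifts the basis vectors of each block cyclically forward, up to signs. This holds for $H(0)=I$.

For each block of level $l\ge1$, let $i<i'$ be the first indices of its two halves. Let $R_l(\theta)$ act in all these disjoint planes simultaneously by
\[
e_i\mapsto\cos\theta\,e_i+\sin\theta\,e_{i'},\qquad e_{i'}\mapsto-\sin\theta\,e_i+\cos\theta\,e_{i'},
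\]
and fix the other basis vectors. For $s\in[l-1,l]$, set
\[
H(s)=R_l\big(\tfrac\pi2\beta(s-l+1)\big)H(l-1).
\]
Only two columns change in each block. Column $i'-1$ moves from $\pm e_i$ to $\pm e_{i'}$, and the last column moves from $\pm e_{i'}$ to $\pm e_i$. Both stay in $\mathcal E_{i'}$. This proves the inclusion and the cyclic form of $H(l)$. The derivative bounds follow from $\|R_l'\|=\|R_l''\|=1$, and the pieces join smoothly because $\beta$ is flat at $0$ and $1$.
\end{proof}

The next proof combines this path with a resisting oracle \cite{NY}, a curve hidden in a tube \cite{HPV}, and directions nearly orthogonal to past queries \cite{CDHS}.

\begin{lemma}\label{low2}
If $q\ge C\log(1/\eps)$, then $\mathcal N_q=\Omega\big(q+q/(\eps\log q)\big)$.
\end{lemma}

\begin{proof}
\emph{The instances.} We use $q$ constraints and variables $(t,\alpha,v)\in\R\times\R\times\R^{q-1}$. The other variables do not occur, and the other constraints vanish identically. Choose $M=2^K$ with $M\le q-1<2M$, and extend $H(s)$ to $\R^{q-1}$ by the identity.

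An instance with $S$ stages is given by orthogonal matrices $O_1,\dots,O_S$ and unit vectors $u_1=e_1,u_2,\dots,u_{S+1}$ such that $O_ie_1=u_i$ and $O_ie_M=u_{i+1}$. Stage $i$ consists of the values $t=(i-1)(K+1)+s$ with $s\in[0,K+1]$. There we put
\begin{gather*}
Q(t)=Q_{i-1}O_iH(s)O_i^T,\\
u(t)=\cos\theta\,u_i+\sin\theta\,u_{i+1},\qquad\theta=\tfrac\pi2\beta(s-K),
\end{gather*}
where $Q_0=I$ and $Q_i=Q_{i-1}O_iH(K)O_i^T$. Extend $Q$ and $u$ as constants to the left of $0$ and to the right of $S(K+1)$. Both are smooth, and their first two derivatives are bounded by absolute constants. With $w=v-u(t)$, define
\[
c(x)=\Big(\sin\alpha+2\beta(4\|w\|^2-1),\ \big(1-\beta(4\|w\|^2-2)\big)Q(t)w\Big).
\]
Then
\begin{equation}\label{default}
c(x)=(\sin\alpha+2,\ 0)\qquad\text{if }\|w\|^2\ge3/4.
\end{equation}
So the first two derivatives of $c$ are bounded on $\R^n$, in operator norm, by an absolute constant.

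Suppose that $\|c(x)\|\le1/4$. The first component forces $\|w\|^2<1/2$, and the remaining ones then give $\|w\|\le1/4$. Thus $c=(\sin\alpha,Q(t)w)$ near $x$, and $|\sin\alpha|\le1/4$. The Jacobian with respect to $(\alpha,v)$ is $\operatorname{diag}(\cos\alpha,Q(t))$. Hence $\sigma_q(J(x))\ge1/2$ and $\|J(x)^Tc(x)\|\ge\|c(x)\|/2$. Moreover, the vector
\[
\tau=\big(1,\ 0,\ u'(t)-Q(t)^TQ'(t)w\big)
\]
satisfies $J(x)\tau=0$ and $\|\tau\|\le C_2$, where $C_2\ge1$ is absolute.

Set $\lambda=4C_2\eps\le3/4$ and
\[
r(x)=1-\lambda(t-K),\qquad x_0=(K,0,u_1),\qquad S=\Big\lfloor\frac{K+3/(4\lambda)}{K+1}\Big\rfloor.
\]
Then $\max\{1,3/(8\lambda(K+1))\}\le S\le1/\eps$. Every such instance belongs to $\mathcal P_q$. No point satisfies \eqref{inf}, since \eqref{inf} requires $\|c(x)\|\le2\eps\le1/4$. At an $\eps$-KKT point, $\lambda|r(x)|=|g(x)^T\tau|\le C_2\eps$. So $|r(x)|\le1/4$, which gives $t\ge S(K+1)$ and therefore
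\begin{equation}\label{need}
\|v-u_{S+1}\|\le1/4.
\end{equation}

\emph{The oracle.} We answer $SM/4$ queries in $S$ rounds of $M/4$ queries each. If the algorithm stops, we treat its output as the next query and fill the remaining rounds arbitrarily. At the start of round $i$, the matrices $O_1,\dots,O_{i-1}$ and the vector $u_i$ are fixed. We build the orthonormal columns $o_1,o_2,\dots$ of $O_i$, starting from $o_1=u_i$. At the $j$-th query $(t,\alpha,v)$ of the round, choose $o_{2j}$ so that $v\in\spn\{o_1,\dots,o_{2j}\}$, and then choose $o_{2j+1}$ arbitrarily.

At the end of the round, $M/2+1$ columns are fixed. Their orthogonal complement has dimension $\nu\ge M/4$. In it we choose a unit vector $u_{i+1}$ such that
\begin{equation}\label{near}
|u_{i+1}^Tv|\le\|v\|/4\quad\text{for all queries of rounds }1,\dots,i.
\end{equation}
Such a vector exists. Indeed, a uniformly random unit vector violates one of these inequalities with probability at most $2e^{-\nu/32}$ \cite[Lemma 2.2]{Ball}, and $(SM/2)e^{-M/128}<1$ when $q\ge C\log(1/\eps)$. We set $o_M=u_{i+1}$ and complete $O_i$ arbitrarily.

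It remains to check that the value of $c$ at the $j$-th query of round $i$ is determined when that query is made. There are three cases.
\begin{itemize}
\item If $t\le(i-1)(K+1)$, the value depends only on data fixed earlier.
\item Let $t$ belong to stage $i$. The vector $w_0=v-\cos\theta\,o_1$ lies in $\spn\{o_1,\dots,o_{2j}\}$, so $\|w\|^2=\|w_0\|^2+\sin^2\theta$. By Lemma \ref{path}, $O_iH(s)O_i^Tw_0$ depends only on $o_1,\dots,o_{2j+1}$. If $\sin\theta\ne0$, then $s>K$ and $O_iH(s)O_i^Tu_{i+1}=\pm o_1$, with a known sign. So $Q(t)w$ is determined.
\item If $t>i(K+1)$, then $u(t)$ involves only $u_{i+1},\dots,u_{S+1}$. By \eqref{near} for this and later rounds, $|u(t)^Tv|\le\sqrt2\|v\|/4$. Hence $\|w\|^2\ge\|v\|^2-\|v\|/\sqrt2+1\ge7/8$, and \eqref{default} gives the value.
\end{itemize}
Thus all answers agree with the instance obtained at the end. By \eqref{near} with $i=S$, none of the $SM/4$ queries satisfies \eqref{need}. An algorithm that always stops after fewer than $SM/4$ evaluations therefore fails on this instance. Hence $\mathcal N_q\ge SM/4$, as claimed.
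\end{proof}

The logarithm in Lemma \ref{low2} cannot be removed. The reason is that the Schulz iteration \cite{Schulz}, applied to vectors through differences at earlier iterates, postpones the computation of a new Jacobian.

\begin{lemma}\label{uplog}
Let $\nu=n-m$. For every integer $K\ge1$,
\[
\mathcal N_m=O\Big(n+\frac n{\eps K}+\frac{2^K\nu^{3/2}}{\eps^3}\Big).
\]
\end{lemma}

\begin{proof}
In this proof we replace \eqref{par} by
\[
\delta=\frac{\eps^2}{8L}\le\frac1{512},\qquad\omega=Lh=\frac\delta{4\sqrt\nu},\qquad\gamma=\frac h{2\sqrt n},
\]
and take $U=I$. Lemma \ref{fd} remains valid. Put $\partial_xw=\|w\|D(x,w/\|w\|)$ and $\partial_x0=0$. At an iterate $x$ this costs at most one evaluation, and $\|\partial_xw-J(x)w\|\le\omega\|w\|$.

We maintain a point $x\in\mathcal X$ and a matrix $T\in\R^{n\times\nu}$ such that
\begin{equation}\label{inv}
T^TT=I,\qquad\|J(x)T\|_F\le\delta.
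\end{equation}
Let $P_x$ be the orthogonal projector onto $\ker J(x)$. This kernel has dimension $\nu$, so $\|P_x-TT^T\|=\|(I-P_x)T\|\le2\delta$. It follows that
\begin{gather}
\min_y\|g(x)-J(x)^Ty\|=\|P_xg(x)\|\le\|T^Tg(x)\|+2L\delta,\label{geo1}\\
\|J(x)w\|\ge\tfrac12(1-2\delta)\|w\|\ge\tfrac25\|w\|\qquad\text{if }T^Tw=0.\label{geo2}
\end{gather}
A \emph{solver at $z$} is a procedure $\mathcal W:\R^m\to\R^n$, not necessarily linear, such that
\[
\|\mathcal W(b)\|\le3\|b\|,\qquad\|b-J(z)\mathcal W(b)\|\le\|b\|/16\qquad\text{for all }b.
\]
Such a solver satisfies
\begin{equation}\label{solv}
\|b-J(x)\mathcal W(b)\|\le\|b\|/8\qquad\text{if }\|x-z\|\le1/(48L).
\end{equation}
For $z\in\mathcal X$, the pseudoinverse of $D(z,I)$ is a solver at $z$. It costs $n$ evaluations to build and none to apply. We start at $x_0$ with this solver and with an orthonormal basis $T$ of $\ker D(x_0,I)$, which satisfies \eqref{inv}.

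\emph{One step.} Let $\mathcal W$ be a solver at a point within distance $1/(48L)$ of $x$. Compute $a=a(x,T)$. If $\|a\|\le\eps/2$, stop; by \eqref{geo1} the KKT residual is at most $\eps/2+\omega+2L\delta\le\eps$. Otherwise set $x^+=x-hTa/\|a\|$. Then
\[
f(x^+)\le f(x)-\eps h/4,\qquad\|c(x^+)-c(x)\|\le2\delta h.
\]
So there are at most $4/(\eps h)$ steps, and every iterate has $\|c\|\le8\delta/\eps\le\eps$ and lies in $\mathcal X$.

To update $T$, let $D=D(x,T)$ and $T'=T-\mathcal W(D)$, where $\mathcal W$ is applied to each column. We have $\|D-J(x)T\|_F\le\sqrt\nu\,\omega=\delta/4$. Hence, using \eqref{solv},
\[
\|J(x)T'\|_F\le\tfrac\delta4+\tfrac18\cdot\tfrac{5\delta}4\le\tfrac\delta2,\qquad\|T'-T\|\le\tfrac{15\delta}4\le\tfrac13.
\]
So $T^+=T'(T'^TT')^{-1/2}$ satisfies $\|J(x^+)T^+\|_F\le\frac32\cdot\frac\delta2+\sqrt\nu Lh=\delta$, and \eqref{inv} is preserved.

\emph{Moving the solver.} Group the steps into epochs of $\lfloor1/(48Lh)\rfloor$ steps. There are $O(1/\eps)$ epochs. Let $\mathcal W$ be a solver at the start of an epoch, and let $(z,T)$ be the state at the start of the next one. Define $\mathcal W'$ by
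\[
w=\mathcal W(b),\qquad b'=b-\partial_zw,\qquad\mathcal W'(b)=(I-TT^T)\big(w+\mathcal W(b')\big).
\]
By \eqref{solv}, $\|b'\|\le(\frac18+3\omega)\|b\|\le\|b\|/7$, and so $\|w+\mathcal W(b')\|\le4\|b\|$. Therefore
\[
\|b-J(z)\mathcal W'(b)\|\le\big(3\omega+\tfrac1{56}+4\delta\big)\|b\|\le\|b\|/16.
\]
By \eqref{geo2}, $\|\mathcal W'(b)\|\le\frac52\cdot\frac{17}{16}\|b\|\le3\|b\|$. Thus $\mathcal W'$ is a solver at $z$. Applying it takes two applications of $\mathcal W$ and one more evaluation.

We build a new pseudoinverse every $K$ epochs and use this recursion in between. Each application of a solver then costs fewer than $2^K$ evaluations. There are $O(\sqrt\nu\,\eps^{-3})$ steps, each of cost $O(2^K\nu)$, and $O(1+1/(\eps K))$ pseudoinverses, each of cost $n$.
\end{proof}

These lemmas give the final result.

\begin{theorem}\label{sharp}
Under the conventions of this section, the following statements hold.
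\begin{itemize}
\item[(i)] If $n-q\ge CA_q\log A_q$, then
\[
\Omega\Big(\frac{n-q}{\eta_q\eps^2}+\frac q{\eps\log(q+2)}\Big)\le\mathcal N_q\le O\Big(\frac{n-q}{\eta_q\eps^2}+\frac q\eps\Big),
\]
and Algorithm \ref{alg1} attains the upper bound. If also $q\le(n-q)/(\eta_q\eps)$, then Algorithm \ref{alg1} is optimal up to a constant factor, even among randomized algorithms.
\item[(ii)] If $m\ge((n-m)/\eps)^3$, then
\[
\mathcal N_m=\Theta\Big(m+\frac m{\eps\log m}\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{upper} and Lemmas \ref{low1} and \ref{low2}. When $q<C\log(1/\eps)$ or $q\le(n-q)/(\eta_q\eps)$, we have $q/\eps=O((n-q)A_q)$, so Lemma \ref{low1} alone suffices.

In (ii) we have $m\ge\eps^{-3}\ge C\log(1/\eps)$, so Lemma \ref{low2} gives the lower bound. For the upper bound, take $K=\lceil\frac16\log_2m\rceil$ in Lemma \ref{uplog}. Then $n\le2m$ and
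\[
2^K\nu^{3/2}\eps^{-3}\le2m^{1/6}(\nu/\eps)^2\eps^{-1}\le2m^{5/6}\eps^{-1}=O\big(m/(\eps\log m)\big).\qedhere
\]
\end{proof}

By fixing the random choices, Lemma \ref{low2} extends to randomized algorithms whose guarantee holds for every realization. We do not know whether it extends to algorithms that may fail with positive probability. The exact order of $\mathcal N_q$ outside the two tight regimes of Theorem \ref{sharp} also remains open.

\end{document}
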